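# Spanning Trees and the Phase Transition in Scheduling on Processor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $N$ tasks, with independent uniform $B$-bit sizes, can run on either of two given processors. The tasks then form the edges of a connected network on $q$ processors. A schedule is perfect if every load is proportional to the processor's degree, up to rounding. We bound the perfect phase from both sides in terms of the number $\tau$ of edge-disjoint spanning trees, for arbitrary $q$. With high probability there is no perfect schedule if $B-\tau-\log_2q\to\infty$, and there is one if $B\le(1-C\eta\ln^5N)\tau$, where $\eta$ is an isoperimetric parameter. The correction is optimal up to the logarithmic factor. On regular expanders and on tori of fixed dimension at least two, this locates the transition to within $O(\ln^5N)$ bits. On some regular networks the transition occurs at half the value predicted by counting schedules.

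---

A task in a parallel computer usually has to run where its data are stored. If the data are kept in two copies, each task has two admissible processors and can be drawn as an edge between them. Distributing the workload then means orienting the edges of a weighted graph. This NP-hard problem is known as Graph Balancing [1].

Let $G$ be a connected multigraph without loops, with $q\ge2$ vertices (processors) and $N$ edges (tasks). The task sizes $a_e$ are independent and uniform on $\{0,\dots,M-1\}$, where $M=2^B$ and $B\ge1$. Their sum is $S$. A schedule sends every task to one of its two ends, which gives processor $\alpha$ a load $A_\alpha$. The share of a processor of degree $d_\alpha$ is $\pi_\alpha=d_\alpha/2N$. A schedule is *perfect* if
$$|A_\alpha-\pi_\alpha S|<1\qquad\text{for all }\alpha. \tag{1}$$
On a regular network this is the usual requirement that every load be $\lfloor S/q\rfloor$ or $\lceil S/q\rceil$. We write $\Omega$ for the number of perfect schedules.

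For $q=2$ this is number partitioning. Its phase transition was observed by Gent and Walsh [2], computed by Mertens [3], and proved to lie at $B=N-\frac12\log_2N+O(1)$ by Borgs, Chayes and Pittel [4]. Bauke, Mertens and Engel [5] treated $q$ processors that all accept every task. They found an entropy of perfect schedules that falls linearly with $B$, and they placed the transition at its zero. For that model with fixed $q$, Bovier and Kurkova [6] proved Poisson statistics under a cardinality constraint, and Pittel [7] bounded the perfect phase from both sides. On general graphs, orientations with arbitrary nonzero weights can be balanced modulo an odd prime once the edge connectivity is polynomially large in that prime [8]. We know of no earlier threshold for exact balance of random sizes on networks. In this letter we determine how far the picture of [5] extends to them.

The counting argument of [2,5] gives a first guess. There are $2^N$ schedules and $q-1$ constraints of $B$ bits each, so one expects
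$$\log_2\Omega\approx N-(q-1)B \tag{2}$$
and a transition at $B=N/(q-1)$. On a network this guess meets two obstacles.

The first is that the count must also succeed after processors are merged into groups. For a partition $P$ of the processors, let $c(P)$ be the number of tasks that join different parts. Only these tasks can balance the parts against each other. The resulting limit on $B$ is the *strength*
$$\sigma=\min_{|P|\ge2}\frac{c(P)}{|P|-1}. \tag{3}$$
By the theorem of Tutte and Nash-Williams [9], $\tau=\lfloor\sigma\rfloor$ is the maximal number of edge-disjoint spanning trees of $G$.

The second obstacle is of Imry–Ma type [10]. The work inside a region fluctuates like the square root of its volume, and any excess has to leave through the boundary. For a nonempty proper set $U$ of processors, let $c(U)$ be the number of tasks with exactly one end in $U$. Let $w(U)$ be the smaller of the degree sums of $U$ and its complement, and put
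$$\eta=\max_U\frac{w(U)}{c(U)^2}. \tag{4}$$
Write $\lambda=\min_Uc(U)$. From $c(U)\le w(U)$ and $2c(P)=\sum_{U\in P}c(U)$ we get
$$\lambda\ge1/\eta,\qquad \lambda/2\le\sigma\le\lambda,\qquad q\le2\eta N. \tag{5}$$

Up to logarithmic terms there are no other obstacles. Below, "with high probability" (whp) refers to any sequence of networks and values of $B$ with $N\to\infty$.

**Theorem.** *There is an absolute constant $C$ such that the following holds with $\varepsilon=C\eta\ln^5N$.*

*(a) If $B\le(1-\varepsilon)\sigma$, then whp $\Omega\ge1$ and $|\log_2\Omega-N+(q-1)B|\le\varepsilon N$.*

*(b) If $B-\sigma-\log_2q\to\infty$, then whp $\Omega=0$.*

*(c) If $\eta\to\infty$ and $B\ge\log_2q$, then whp $\Omega=0$.*

*(d) Let $G$ be a ring of four processors whose links carry $n,k,n,k$ tasks, with $n/k\to\infty$. If $B\ge2$ and $B\ge(1-o(\eta))\sigma$, then whp $\Omega=0$.*

By (d), a correction of order $\eta$ is needed in (a). For $q=2$ we have $\sigma=N$ and $\eta=1/N$, so [4] shows that at least one factor $\ln N$ is needed as well.

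We begin with the upper bounds on $\Omega$. For a vector $y$ indexed by processors, $y(U)$ denotes its sum over $U$. Take a partition into $m\ge2$ parts of at most $u$ processors each, and fix the part that receives each crossing task. The loads $A(U)$ of the parts are then independent. If $U_1$ is a part of largest share, (1) forces
$$\left|A(U)-A(U_1)\,\pi(U)/\pi(U_1)\right|<2u$$
for every other part. This has probability at most $(4u/M)^{m-1}$, provided every part holds a task.

A perfect schedule can leave a processor without tasks only if $S<2N/\lambda$. That event has probability $o(1)$ in (a), where $\lambda\to\infty$, and in (b), where $M\to\infty$. A partition attaining (3) therefore gives
$$\Pr(\Omega\ge1)\le(4q\,2^{\sigma-B})^{m-1}+o(1),$$
which proves (b). The partition into single processors and Markov's inequality give $\Omega\le N2^N(4/M)^{q-1}$ whp. With (5), this is the upper bound in (a).

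For (c) and (d), take a set $U$ with $\pi(U)\le1/2$ that contains both ends of $n_U\ge1$ tasks. Describe the $c=c(U)$ boundary tasks by signs $s_e$. Then
$$A(U)-\pi(U)S=\Xi+\tfrac12\sum_{\text{boundary}}s_ea_e,$$
where $\Xi$ does not depend on the schedule. For a perfect schedule the left side is smaller than $q\le M$ in absolute value.

Condition on all sizes except the $n_U$ interior ones. Their sum has point probabilities $O(1/(M\sqrt{n_U}))$ and enters $\Xi$ with coefficient $1-\pi(U)\ge1/2$. Let $x\ge1$. Sign vectors with $|\sum s_ea_e|\le xM$ can succeed only if $|\Xi|<2xM$. By Hoeffding's inequality there are at most $2^{c+1}e^{-x^2/2c}$ other sign vectors, and each succeeds with probability $O(q/M)$. Hence
$$\Pr(\Omega\ge1)=O\!\left(\frac{x}{\sqrt{n_U}}+q\,2^{c-B}e^{-x^2/2c}\right), \tag{6}$$
and the second term is absent for $x=c$.

In (c), choose $U$ attaining (4) and $x=c$. Then $n_U\sim\eta c^2/2$, and the bound is $O(\eta^{-1/2})$. In (d) we have $\sigma=2k$ and $\eta\sigma=(n+k)/k$. Let $U$ be a pair joined by $n$ tasks, and take $x=\theta\sqrt n$ with fixed $\theta>0$. The second term in (6) is at most $4\exp(o(n/k)-\theta^2n/4k)$, which tends to zero. Letting $\theta\to0$ proves (d).

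It remains to produce the perfect schedules in (a). Most tasks will be used to make the loads approximately right, and exactly right modulo a large number. A small reserve will then remove the remaining multiples of the modulus. We need three published results, and from now on $N$ is large.

The first result is the cut count of Karger and Stein [11]: for every integer $j\ge1$, at most $q^{2j}$ cuts have size at most $j\lambda$. Grouping the cuts by size and using (5) gives
$$\sum_Ue^{-tc(U)}\le N^{-10}\qquad\text{for }t\ge20\eta\ln N. \tag{7}$$
Suppose that each edge is kept independently with probability $p\ge160\eta\ln N$. By Chernoff's bound and (7), with probability at least $1-2N^{-10}$,
$$\text{every cut keeps between }\tfrac12p\,c(U)\text{ and }2p\,c(U)\text{ edges.} \tag{8}$$
The same bounds then hold for all partitions.

The second result concerns flows. Give each edge $e=\alpha\beta$ a reference direction and put $\chi_e=\mathbf 1_\alpha-\mathbf 1_\beta$. For a vector $y$ with coordinate sum zero, define
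$$\|y\|=\max_U\frac{|y(U)|}{M\,c(U)}.$$
If a subgraph $H$ has at least $\theta c(U)$ edges in every cut, the max-flow min-cut theorem gives
$$y=\sum_{e\in H}f_e\chi_e\qquad\text{with }|f_e|\le M\|y\|/\theta. \tag{9}$$
Räcke [12] showed that a convex combination of polynomially many decomposition trees embeds in $G$ with congestion $O(\log q)$. Each tree edge has the capacity of the cut of $G$ that it defines. Route $y$ in each tree and average. It follows that $\|y\|$ is at most $O(\ln N)$ times the maximum of $|y(U)|/(Mc(U))$ over a fixed family of $N^{O(1)}$ sets.

This controls random imbalances on all cuts at once. Let $y=\sum_eY_e$ have mean zero, where the $Y_e$ are independent vectors with coordinate sum zero. Assume that for some $p\ge\eta\ln N$ and all $U$,
$$|Y_e(U)|\le M,\qquad\sum_e\mathbb E\,Y_e(U)^2\le3pM^2w(U).$$
On Räcke's family, Bernstein's inequality bounds $|y(U)|/M$ by $O(\sqrt{p\,w(U)\ln N}+\ln N)$. By (4) and (5) there is thus an absolute constant $C_0\ge1$ such that, with probability at least $1-N^{-2}$,
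$$\|y\|\le\delta(p):=C_0\sqrt{p\eta}\,\ln^{3/2}N. \tag{10}$$
We apply this to two kinds of sums.

* **Type I:** $Y_e=\xi_e(\mu_e-\pi)$. The $\xi_e\in[0,M]$ are identically distributed and are nonzero with probability at most $5p$. The vector $\mu_e$ is the indicator of an independent uniform end of $e$, or the mean of that indicator. The hypotheses hold because $\sum_e\mathbb E\mu_e=N\pi$ and $\sum_e\mathbb E(\mu_e(U)-\pi(U))^2\le N\pi(U)(1-\pi(U))\le w(U)/2$.
* **Type II:** $Y_e=\xi_e\chi_e$ with centered $|\xi_e|\le M$, where $e$ runs over a set with at most $2p\,c(U)$ edges in every cut.

The third result is the spread theorem of Frankston, Kahn, Narayanan and Park [13, Theorem 1.6 and Remark 2.2]. Let a random subset $Z$ of a finite set $X$ have at most $N$ elements, and let $\Pr(J\subseteq Z)\le\theta^{|J|}$ for all $J\subseteq X$. Keep each element of $X$ independently with probability at least $K\theta\ln N$, where $K\ge1$ is an absolute constant. Then whp the kept elements include a possible value of $Z$.

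We can now fix the parameters. Put $\ell=\lceil64K\ln N\rceil$ and choose an integer $I$ with
$$\rho:=\frac1{2^I+5}\in\left[C_1\eta\ln^5N,\;2C_1\eta\ln^5N\right].$$
The constant $C_1$ is taken so large that
$$\delta:=\delta(\rho)\le\frac{\rho}{3000\,\ell}. \tag{11}$$
Set $C=100C_1$. The hypothesis of (a) implies $\varepsilon<1$. Therefore $I$ exists, $I=O(\ln N)$, $\rho\le1/50$, and $B\le(1-13\rho)\sigma$.

Give every task an independent random role. It is *free* with probability $\rho$, a *switch* with probability $\rho$, an *anchor* with probability $4\rho$, and in *stage* $i$ with probability $\rho_i=2^{I-i}\rho$, for $1\le i\le I$. With $\rho_0=1$ we have $\rho_{i-1}\le3\rho_i$ for all $i$. Whp (8) holds for each role, and also for the *heavy* tasks of each stage, those with $a_e\ge M/2$.

The first step treats the free and staged tasks, which we call the *bulk*. Let $S'$ be their total size and let $L=\max(1,M/8)$. Modulo $L$, their load vector is one of the $L^{q-1}$ vectors with coordinate sum $S'$. Call such a residue vector *good* if it is the reduction of an integer vector $A'$ that satisfies $\|A'-\pi S'\|\le3\delta$ and is produced by at least
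$$\Omega_0=\max\left(1,\;2^{(1-13\rho)N}N^{-q}M^{-(q-1)}\right)$$
assignments of the bulk. We claim that
$$\text{whp at least half of the residue vectors are good.} \tag{12}$$

To prove this we construct a random assignment that sees only the leading bits of the staged tasks. Let $L_0=\max(1,M/2^{\lceil\log_2N\rceil})$, so that $L_0\le L\le2NL_0$. Round each staged size down to a multiple $\hat a_e$ of $L_0$. The remainders are independent and uniform on $L_0$ values, and their sum is at most $M$.

Start with every staged task split equally between its ends. The imbalance is
$$y_0=\sum_{\text{staged }e=\alpha\beta}\hat a_e\left(\tfrac12\mathbf 1_\alpha+\tfrac12\mathbf 1_\beta-\pi\right).$$
This sum is of type I, so whp $\|y_0\|\le\delta(\rho_0)$. Assigning stage $i$ by signs $s_e=\pm1$ changes the imbalance to
$$y_i=y_{i-1}+\tfrac12\sum_{e\text{ in stage }i}s_e\hat a_e\chi_e.$$

If $\|y_{i-1}\|\le\delta(\rho_{i-1})$, use (9) to write $-y_{i-1}=\sum f_e\chi_e$ on the heavy tasks of stage $i$. Draw the signs independently, with mean $2f_e/\hat a_e$ on heavy tasks and mean zero on the others. These means are bounded in absolute value by $\gamma_i=16\,\delta(\rho_{i-1})/\rho_i$. By (10) and (11),
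$$\gamma_i<1,\qquad\rho_i\gamma_i^2=O(\eta\ln^3N). \tag{13}$$
Given the past, $y_i$ is now a sum of type II, so $\|y_i\|\le\delta(\rho_i)$ except with probability $N^{-2}$. If the bound on $y_{i-1}$ fails, use fair signs instead.

Finally, assign the free tasks by independent fair signs. Their imbalance is of type I, and the remainders contribute at most $1/\lambda\le\delta$ to the norm. The resulting assignment $s$ therefore satisfies, whp,
$$\|A'(s)-\pi S'\|\le3\delta. \tag{14}$$

The steering costs little entropy. Condition on roles and rounded sizes for which (8) holds, and let $s,\tilde s$ be two independent runs. Given the earlier stages of both runs, the tasks of stage $i$ agree independently, each with probability at most $(1+\gamma_i^2)/2$. At least $(1-12\rho)c(P)$ of the tasks crossing a partition $P$ are staged. By (13), the runs agree on all of these with probability at most
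$$2^{-(1-12\rho)c(P)}\exp\Big(2c(P)\sum_i\rho_i\gamma_i^2\Big)\le2^{-(1-13\rho)c(P)}. \tag{15}$$

Let $P$ be the partition into components of the graph of tasks on which the runs disagree. Let $Q$ be the finer partition obtained from the free disagreements alone. Choose a spanning forest of the free disagreements and extend it to one of all disagreements. It has $q-|Q|$ free edges and $|Q|-|P|$ staged edges.

Given the sizes outside this forest, the congruence $A'(s)\equiv A'(\tilde s)\pmod L$ determines the residue of every size in it. The free sizes and the remainders are independent of the two runs. A prescribed residue thus has probability $1/L$ for a free task and at most $1/L_0$ for a staged one. Hence
$$L^{q-1}\Pr\big(A'(s)\equiv A'(\tilde s)\big)\le\mathbb E\left[(2N)^{|Q|-1}L_0^{|P|-1}\right]. \tag{16}$$
This is a network version of the collision estimate for subset sums of Impagliazzo and Naor [14]. The right side is essentially the random-cluster partition function of a Potts model with $L_0$ states. The link between such models and the strength of a graph was observed in [15].

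The event $|Q|=1$ contributes at most $1$ to (16). For any other pair $(P,Q)$, the factor $L_0^{|P|-1}$ is cancelled by (15), because $(1-13\rho)c(P)\ge B(|P|-1)$. Independently of the stages, the free tasks crossing $Q$ all agree with probability at most $2^{-\rho c(Q)/2}$. Each $Q$ has at most $q^{|Q|}$ coarsenings. By (7), the remaining contribution is at most
$$\sum_{|Q|\ge2}\;\prod_{U\in Q}2Nq\,2^{-\rho c(U)/4}\le\exp\Big(2Nq\sum_U2^{-\rho c(U)/4}\Big)-1=o(1).$$
The left side of (16), minus one, is the mean $\chi^2$-distance from uniformity of the law of $A'(s)\bmod L$ given the sizes. So whp this law is within $o(1)$ of uniform in total variation.

Next, there are at most $(NM)^{q-1}$ integer load vectors. Those produced by fewer than $\Omega_0$ assignments account for at most $2^{(1-13\rho)N}/N$ assignments in all. For the partition into single processors, (15) gives $\Pr(s=\tilde s)\le2^{-(1-13\rho)N}$. By Cauchy–Schwarz, these assignments have total probability at most $N^{-1/2}$.

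Combine this with (14) and Markov's inequality. Whp the roles and sizes are such that $A'(s)\bmod L$ is good with probability $1-o(1)$. Since its law is nearly uniform, (12) follows.

The second step turns the reserve into adjustable links. Assign every anchor permanently to a uniformly random end. By Chernoff's bound, whp each processor $\alpha$ receives at least $\frac32\rho d_\alpha$ anchors and meets at most that many switches. Without looking at sizes, attach to every switch $e=\alpha\beta$ one private anchor at $\alpha$ and one at $\beta$.

Let these anchors have sizes $b$ and $b'$, and put $t_e=a_e+b+b'$. The three tasks place a load $z_e$ on $\alpha$ and $t_e-z_e$ on $\beta$. The scheduler is offered the two values $z_e=b$ and $z_e=b+a_e$. Pick one of them by a fair coin and call it the *default*.

A switch is *usable* if $M/2\le t_e\le M-1$. This has probability
$$M^{-3}\left[\binom{M+2}3-\binom{M/2+2}3\right]\ge\frac7{48}>\frac17.$$
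Switches that are not usable keep their defaults. Given a usable total $t$, the pair $(b,b+a_e)$ is uniform on $\{0\le z\le z'\le t\}$. Hence the default is uniform on $\{0,\dots,t\}$. Moreover, a subset of $\{0,\dots,t\}$ of density $\theta$ contains one of the two offered values with probability
$$\theta+\frac{t+1}{t+2}\,\theta(1-\theta)\;\ge\;\Big(1-\frac1{2\ell}\Big)\theta+\frac1{2\ell}\Big(1-(1-\theta)^\ell\Big). \tag{17}$$
The inequality follows from $1-(1-\theta)^\ell-\theta\le\ell\theta(1-\theta)$.

The right side of (17) describes a different experiment. Each usable switch independently becomes a *dial* with probability $1/(2\ell)$. A dial offers $\ell$ fresh independent uniform values from $\{0,\dots,t_e\}$. Every other switch offers only its default. In either experiment, *success* means that some choice of offered values can be completed to perfect loads by at least $\Omega_0$ assignments of the bulk.

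Condition on the roles, the placement of the anchors, the totals $t_e$, and the sizes outside the triples. This fixes $S$, and the offers of different switches are independent. Given all other offers, success occurs exactly when a particular switch offers a value in a certain set. By (17), changing that switch to the second experiment cannot raise the probability of success. Changing the switches one at a time, we see that it suffices to prove success whp in the second experiment. This trade of many weak enhancements for a few strong ones is in the spirit of Aizenman and Grimmett [16].

The third step uses the dials to reach an exact target. Given the roles and the anchors' positions, each switch is a dial independently with probability at least $1/(14\ell)$. By Chernoff's bound and (7), whp
$$\text{every cut contains at least }\frac{\rho}{56\,\ell}\,c(U)\text{ dials.} \tag{18}$$

With all defaults in place, the imbalance of the anchors and switches is a sum of type I. Moving every dial from its default to its midpoint $t_e/2$ adds a sum of type II. So whp the reserve has an imbalance of norm at most $2\delta$ when the dials are at their midpoints. Condition on everything except the dials' offers, and assume this bound together with (12) and (18).

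We also need an integer target $T$ that is close to $\pi S$ in our norm. By (8) with $p=160\eta\ln N$, some spanning tree has at most $320\eta\ln N\cdot c(U)$ edges in every cut. List its vertices in depth-first order, round down the partial sums of $\pi_\alpha S$, and let the $T_\alpha$ be the successive differences. Then $T$ has sum $S$ and satisfies (1). The descendants of any vertex form an interval of the list, so $T-\pi S$ is carried by a flow of size less than one on each tree edge. Hence $\|T-\pi S\|\le320\eta\ln N\le\delta$.

Call an integer setting $(z_e)$ of the dials *winning* if $0\le z_e\le t_e$ and at least $\Omega_0$ assignments of the bulk complete it to the loads $T$. We construct a random winning setting.

Choose independent uniform residues $r_e\in\{0,\dots,L-1\}$ for the dials. By (18) the dials connect all processors, so the residue vector that the bulk must supply is uniform among the $L^{q-1}$ possibilities. By (12) it is good with probability at least $1/2$. Condition on this event, and take a corresponding bulk vector $A'$.

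With the dials at their midpoints, the total loads now differ from $T$ by a vector of norm at most $6\delta$. By (9), (11) and (18), there are real settings $z_e^*$ that give exactly $T$ and satisfy
$$|z_e^*-t_e/2|\le336\,M\ell\delta/\rho\le M/8.$$
The settings $r_e$ give $T$ modulo $L$. Therefore the numbers $h_e=(z^*_e-r_e)/L$ make $\sum h_e\chi_e$ an integer vector.

By the integrality of network flows, each $h_e$ can be rounded to its floor or ceiling $h'_e$ without changing that vector. This is the mechanism of Tutte's lifting of modular flows [17]. The integers $z_e=r_e+Lh'_e$ again give exactly $T$. If $L=M/8$, then $|z_e-t_e/2|\le M/4\le t_e/2$. If $L=1$, then $z_e$ is a rounding of a number in $[0,t_e]$. In both cases the setting is winning.

The construction preserves the residues. So any $j\ge1$ dials take prescribed values with probability at most $2L^{-j}\le(2/L)^j$.

To apply the spread theorem for every $L$, give each value $N$ copies, and let both the winning setting and the offers pick copies independently and uniformly. On the ground set of triples (dial, value, copy), the winning setting satisfies the hypothesis with $\theta=2/(LN)$.

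Suppose that each dial made a Poisson number of offers with mean $\ell/2$. Since $t_e+1\le8L$, each triple would be offered independently with probability at least
$$1-e^{-\ell/(16LN)}\ge\frac{\ell}{32LN}\ge K\theta\ln N.$$
Whp these offers contain a winning setting. Whp, too, none of the Poisson numbers exceeds $\ell$. Thus the second experiment succeeds whp, and $\Omega\ge\Omega_0$ whp in the original problem. Finally, $13\rho N+q\log_2N\le\varepsilon N$ by (5). This completes the proof of (a). ∎

The theorem locates the transition at $B=\sigma+O(\ln^5N)$ whenever $\eta\sigma$ is bounded. This includes every $d$-regular expander, simple or not: if $c(U)\ge hd|U|$ for $|U|\le q/2$, then $\eta\sigma\le h^{-2}$. If in addition $d\gg\ln^5N$, the transition is sharp.

Lattices show the role of dimension. On a cubic torus of fixed dimension with $n$ tasks per link, the minimal cut equals the degree, and (3) gives $\sigma=N/(q-1)$. In dimension two or more, $c(U)$ is at least a constant times $n\sqrt{|U|}$ for $|U|\le q/2$. Hence $\eta\sigma=O(1)$, and the counting argument gives the transition to within $O(\ln^5N)$ bits. On a ring, by contrast, $\eta=\lfloor q/2\rfloor/(2n)$. Counting is asymptotically right for $q\ll n/\ln^5N$, but for $q\gg n$ there is whp no perfect schedule at any $B\ge\log_2q$.

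Counting can also fail when fluctuations are harmless. Take an $R\times R$ torus with $n$ tasks per link, and split each site into two processors joined by $6n$ tasks. Give one of them the horizontal links and the other the vertical links. This network is regular, with $q=2R^2$, $N=8nR^2$ and $\lambda=4n$. Each site divided by a set $U$ contributes $6n$ to $c(U)$, and removing divided sites from $U$ only lowers $c(U)$. So $\eta=O(1/n)$, as on the torus.

Let $R\to\infty$ and $n\gg\ln^5N$. The global count (2) allows $B$ up to about $4n$, and so does the count across any single cut. But (5) and the partition into sites give
$$2n\le\sigma\le\frac{2nR^2}{R^2-1}.$$
The transition therefore occurs at half the predicted value. By (a) there are $2^{(1/2+o(1))N}$ perfect schedules just below it, and by (b) there are none $O(\ln^5N)$ bits later.

In summary, on networks with $\eta\ln^5N\to0$ the linear entropy found by Bauke, Mertens and Engel persists, to leading order, throughout the perfect phase. The phase ends at the number of edge-disjoint spanning trees, where the entropy may still be extensive. The counting estimate of the threshold is asymptotically correct exactly when almost all tasks can be arranged into disjoint spanning trees. Our proof establishes existence and gives no efficient way to find a perfect schedule. It leaves open the best power of the logarithm, which lies between one and five, and the threshold for networks in which tasks have more than two admissible processors.

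---

[1] T. Ebenlendr, M. Krčál and J. Sgall, Algorithmica **68**, 62 (2014).

[2] I. P. Gent and T. Walsh, in *Proc. ECAI-96* (Wiley, 1996), p. 170.

[3] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998).

[4] C. Borgs, J. Chayes and B. Pittel, Random Struct. Alg. **19**, 247 (2001).

[5] H. Bauke, S. Mertens and A. Engel, *Phase Transition in Multiprocessor Scheduling*, arXiv:cond-mat/0208081.

[6] A. Bovier and I. Kurkova, Random Struct. Alg. **30**, 505 (2007).

[7] B. Pittel, *Perfect partitions of a random set of integers*, arXiv:2210.00656.

[8] L. Esperet, R. de Joannis de Verclos, T.-N. Le and S. Thomassé, SIAM J. Discrete Math. **32**, 534 (2018).

[9] W. T. Tutte, J. London Math. Soc. **36**, 221 (1961); C. St. J. A. Nash-Williams, *ibid.* **36**, 445 (1961).

[10] Y. Imry and S.-K. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[11] D. R. Karger and C. Stein, J. ACM **43**, 601 (1996).

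[12] H. Räcke, in *Proc. 40th ACM Symposium on Theory of Computing* (2008), p. 255.

[13] K. Frankston, J. Kahn, B. Narayanan and J. Park, Ann. of Math. **194**, 475 (2021); arXiv:1910.13433.

[14] R. Impagliazzo and M. Naor, J. Cryptology **9**, 199 (1996).

[15] J.-Ch. Anglès d'Auriac, F. Iglói, M. Preissmann and A. Sebő, J. Phys. A **35**, 6973 (2002).

[16] M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).

[17] W. T. Tutte, Proc. London Math. Soc. (2) **51**, 474 (1949).
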